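# Pass@k as a Single Event: Why Pass@1 Degradation Has a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Pass@$k$ is the probability that a language model solves a prompt within $k$ independent attempts. Barakat, Chakraborty, Pahwa and Bedi proved that when negatively interfering prompts carry enough weight, a gradient step of explicit size raises pass@$k$ and lowers pass@1. Their proof expands the Hessian of pass@$k$ by the chain rule and estimates its factors one by one. We give a proof that avoids this computation. Pass@$k$ is the probability of one event under a product distribution. A pointwise inequality bounds the curvature of every such probability from below, and passing to the complementary event bounds it from above. This recovers the theorem in full under the same assumption. It also reduces the smoothness constant from $k^2G^2+kF$ to $kF$, where $G$ and $F$ bound the first two derivatives of the log-policy in expectation, and it shows that one of the two original stepsize conditions is redundant.

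## 1 Introduction

**Pass@$k$ optimization and its cost.** When answers can be checked automatically, a model can be trained to succeed at least once in $k$ attempts [8, 9]. Such training can lower the accuracy of a single attempt. Barakat et al. [1] explain this through *prompt interference*: the pass@$k$ gradient favors hard prompts, and progress on those prompts may harm the others.

**The degradation theorem.** The analysis in [1] has four results. Proposition 4.1 there characterizes conflict between the two gradients. Corollary 4.4 and Proposition 4.5 give sufficient conditions for it. The concluding result, Proposition 4.6, turns conflict into a guarantee for a step of explicit size. We call it the degradation theorem and restate it as Corollary 4.4 below.

**Where the work lies.** The first three results follow quickly from linearity of expectation. The degradation theorem also needs a second-order estimate for $\mathbb E_x[1-(1-p_\theta(x))^k]$, where $p_\theta(x)$ is the success probability on prompt $x$. In [1, Lemma F.1] this composite function is differentiated twice. That calls for bounds on two derivatives of $p_\theta$ and two derivatives of the outer polynomial. We ask:

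> *Can a finite pass@$k$ step be controlled without computing the Hessian of pass@$k$?*

**Our key insight.** Every positive function $f$ of one variable satisfies
$$f''\ \ge\ f\,(\log f)''.$$
Take $f$ to be the joint probability of $k$ responses along a unit-speed line in parameter space. Since $\log f$ is a sum of $k$ log-policies, summing over any event $A$ gives $\mathbb P(A)''\ge -kF$. The same holds for the complement of $A$, so $|\mathbb P(A)''|\le kF$. The polynomial $1-(1-p)^k$ plays no role.

We obtain the following.

- **A shorter proof.** The observation above replaces the Hessian computation. We prove all four results without using any lemma of [1].
- **One stepsize condition.** The condition that makes pass@1 fall already makes pass@$k$ rise (Theorem 4.3).
- **The correct order in $k$.** The constant $kF$ applies to every $[0,1]$-valued $k$-sample metric. For pass@$k$ it is optimal within a factor of two (Appendix C).

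**Relation to earlier arguments.** The product-distribution view of $k$-sample objectives is used by Tang et al. [8] to build gradient estimators. The splitting of a policy Hessian into an outer-product term and a log-policy term is classical; see Furmston and Lever [3]. Our step is to discard the outer product by its sign and recover the opposite bound by complementation. The first-order identities and the final use of a quadratic bound follow [1]. Appendix A gives further credits.

## 2 Preliminaries

We use the setting of [1]. Prompts $x\in\mathcal X$ have distribution $\mathcal D$. A policy $\pi_\theta(\cdot|x)$, with $\theta\in\mathbb R^d$, generates responses in $\mathcal Y$, and a verifier returns $r(x,y)\in\{0,1\}$.

**Objectives and weights.** For an integer $k\ge1$, put
$$p_\theta(x):=\mathbb E_{y\sim\pi_\theta(\cdot|x)}[r(x,y)],\qquad J_k(\theta):=\mathbb E_{x\sim\mathcal D}\big[1-(1-p_\theta(x))^k\big],$$
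$$w_{k,\theta}(x):=k(1-p_\theta(x))^{k-1}\in[0,k].$$

**Policy regularity.** The following is Assumption 4.3 of [1], and it is in force throughout. Matrix norms are operator norms.

**Assumption 2.1 (Lipschitz and smooth policy).** For some $G,F>0$ and all $x,\theta$,
$$\mathbb E_{y\sim\pi_\theta(\cdot|x)}\|\nabla\log\pi_\theta(y|x)\|^2\le G^2,\qquad \mathbb E_{y\sim\pi_\theta(\cdot|x)}\|\nabla^2\log\pi_\theta(y|x)\|\le F.$$

As usual, $\pi_\theta(y|x)$ is a jointly measurable density with respect to a fixed $\sigma$-finite measure, and is twice continuously differentiable in $\theta$. For a language model, integrals over responses are sums. Where a density vanishes, its product with a derivative of its logarithm is read as zero.

## 3 Smoothness of $k$-Sample Metrics

This section contains the only second-order estimate we need. Fix a prompt $x$ and write
$$f_\theta(y_1,\dots,y_k):=\prod_{i=1}^k\pi_\theta(y_i|x)$$
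for the joint density of $k$ attempts. All proofs are in Appendix D.

> **Lemma 3.1 (Smoothness by complementation).** Let $\varphi:\mathcal Y^k\to[0,1]$ be measurable and let $\Phi(\theta):=\int\varphi f_\theta$. Then $\Phi$ is differentiable, $\nabla\Phi(\theta)=\int\varphi\,\nabla f_\theta$, and for all $\theta,v\in\mathbb R^d$,
> $$|\Phi(\theta+v)-\Phi(\theta)-\langle\nabla\Phi(\theta),v\rangle|\le\frac{kF}{2}\|v\|^2 .$$

Pass@$k$ corresponds to $\varphi=\max_i r(x,y_i)$. Averaging over prompts gives the form used below.

> **Corollary 3.2 (Pass@$k$ estimates).** For all $k\ge1$, $x$, $\theta$ and $v$,
> $$\|\nabla p_\theta(x)\|\le \frac G2,\qquad \nabla J_k(\theta)=\mathbb E_x[w_{k,\theta}(x)\nabla p_\theta(x)],\tag{1}$$
> $$|J_k(\theta+v)-J_k(\theta)-\langle\nabla J_k(\theta),v\rangle|\le\frac{kF}{2}\|v\|^2.\tag{2}$$

## 4 From Gradient Conflict to Pass@1 Degradation

We now derive the results of [1, Section 4] in their original order.

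### 4.1 Gradient conflict: The first-order identity

The *agreement score* of [1] is $a_\theta(x):=\langle\nabla p_\theta(x),\nabla J_1(\theta)\rangle$. We measure conflict by
$$c(\theta):=-\langle\nabla J_k(\theta),\nabla J_1(\theta)\rangle .$$

> **Proposition 4.1 (Conflict characterization; [1, Proposition 4.1]).** For all $k\ge1$ and $\theta$,
> $$-c(\theta)=\mathbb E[w_{k,\theta}\,a_\theta]=\mathbb E[w_{k,\theta}]\,\|\nabla J_1(\theta)\|^2+\operatorname{cov}(w_{k,\theta},a_\theta).$$
> Hence the following are equivalent: $c(\theta)>0$; $\ \mathbb E[w_{k,\theta}a_\theta]<0$; and $\operatorname{cov}(w_{k,\theta},a_\theta)<-\mathbb E[w_{k,\theta}]\|\nabla J_1(\theta)\|^2$.

As in [1], this proposition uses only the gradient formula in (1). It holds whenever that formula does, with or without Assumption 2.1.

### 4.2 Sufficient conditions and the role of $k$

For a margin $m>0$, let $\mathcal X_-:=\{x:a_\theta(x)\le-m\}$, and define
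$$W_-:=\mathbb E[w_{k,\theta}\mathbf 1_{\mathcal X_-}],\qquad W_+:=\mathbb E[w_{k,\theta}\mathbf 1_{\mathcal X\setminus\mathcal X_-}],\qquad \delta(\theta):=mW_--G^2W_+ .$$

> **Corollary 4.2 (Dominant interference; [1, Corollary 4.4 and Proposition 4.5]).** We always have $c(\theta)\ge\delta(\theta)$.
>
> Suppose further that $\mathcal D(\mathcal X_-)\ge q$, that $p_\theta\le\varepsilon$ on $\mathcal X_-$, and that $p_\theta\ge\rho$ elsewhere, where $0<q<1$ and $0<\varepsilon<\rho<1$. Then
> $$c(\theta)\ge\Delta:=k\big[(1-\varepsilon)^{k-1}mq-(1-\rho)^{k-1}G^2(1-q)\big],$$
> and $\Delta>0$ whenever
> $$k>k^\star:=1+\frac{\log\frac{(1-q)G^2}{qm}}{\log\frac{1-\varepsilon}{1-\rho}}.$$

### 4.3 Pass@1 degradation under a single stepsize condition

Let $\theta^+:=\theta+\eta\nabla J_k(\theta)$.

> **Theorem 4.3 (Conflict forces the trade-off).** If $\displaystyle 0<\eta\le\frac{4c(\theta)}{k^2G^2F}$, then
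> $$J_1(\theta^+)\le J_1(\theta)-\eta c(\theta)+\frac{k^2G^2F}{8}\eta^2\le J_1(\theta)-\frac\eta2c(\theta),$$
> $$J_k(\theta^+)\ge J_k(\theta)+\frac\eta2\|\nabla J_k(\theta)\|^2>J_k(\theta).$$

The degradation theorem follows with its original constants.

> **Corollary 4.4 (Degradation theorem; [1, Proposition 4.6]).** Let $k\ge2$ and $C_2:=k^2G^2(G^2+F)/2$. If $0<\eta<\delta(\theta)/C_2$, then
> $$J_1(\theta^+)\le J_1(\theta)-\eta\delta(\theta)+C_2\eta^2<J_1(\theta),$$
> $$J_k(\theta^+)\ge J_k(\theta)+\frac\eta2\|\nabla J_k(\theta)\|^2>J_k(\theta).$$

**Discussion of the stepsize.** The statement in [1] also requires $\eta<1/(k^2G^2+kF)$. Corollary 4.4 shows that this can be dropped. When $\delta(\theta)>0$, the upper limit on $\eta$ in Theorem 4.3 is at least $2(1+G^2/F)$ times $\delta(\theta)/C_2$.

**Discussion of the proof.** The two arguments compare as follows.

| Ingredient | Barakat et al. [1] | This paper |
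|---|---|---|
| Chain-rule formula for $\nabla^2J_k$ | derived, then bounded term by term | not used |
| Derivative of the weight $k(1-p)^{k-1}$ | computed and bounded | not used |
| Outer products of gradients and of scores | each bounded through $G^2$ | one term, dropped by its sign |
| Stepsize conditions | two | one |
| Smoothness constant | $k^2G^2+kF$ | $kF$ |

## 5 Conclusion and Future Work

The specific form of pass@$k$ matters only at first order, where it determines the prompt weights. At second order it is enough that pass@$k$ and its complement are both probabilities under a product of $k$ policies. Lemma 3.1 applies equally to majority voting and to best-of-$k$ with rewards in $[0,1]$. What remains for those metrics is to find interpretable conditions under which their gradients conflict with that of pass@1.

## Appendix A: Related Work

**Pass@$k$ optimization and interference.** Tang et al. [8] and Walder and Karkhanis [9] develop pass@$k$ gradient estimators and report the trade-off with pass@1. The weighted gradient formula in (1) is known; see [1, Section 2] and its references. Interference between tasks is studied by Schaul et al. [7] and, for reasoning problems, by Qu et al. [6]. The closest work is [1], to which the agreement score, the conflict conditions and the degradation theorem are due. We know of no other proof of that theorem.

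**Smoothness of policy objectives.** Assumption 2.1 comes from Papini et al. [5] and Yuan et al. [11]. Their smoothness constants for discounted Markov decision processes involve both the score bound and the log-Hessian bound, as does the constant in [1]. Our estimate $\|\nabla p_\theta\|\le G/2$ uses the reward baseline of Williams [10].

**One-sided bounds.** Furmston and Lever [3] study the definiteness of the terms of the policy Hessian and retain the log-policy term as a preconditioner. Nonnegative rewards are also the basis of the lower bounds on expected return of Dayan and Hinton [2] and Le Roux [4]. Inequality (3) below is an infinitesimal version of that idea. We apply it to both $\varphi$ and $1-\varphi$.

## Appendix B: Limitations

The simplification concerns the finite-step theorem. The conflict identity already has an immediate proof in [1], and we repeat it only to be self-contained. Like [1, Proposition 4.6], Theorem 4.3 treats one step along an exact gradient. It does not describe a stochastic training run.

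## Appendix C: Toy Example

We show that (2) is tight within a factor of two. This example is not used in the proofs.

Take one prompt, one correct response and one incorrect response. For $\theta\in\mathbb R$ and a fixed $b\in(0,1)$, let $p_\theta=(1-b\cos\theta)/2$. Then
$$\frac{(p_\theta')^2}{p_\theta(1-p_\theta)}=\frac{b^2\sin^2\theta}{1-b^2\cos^2\theta}\le1,\qquad p_\theta\,|(\log p_\theta)''|=\frac b2\cdot\frac{|\cos\theta-b|}{1-b\cos\theta}\le\frac12 .$$
The first quantity is the expected squared score. The second inequality holds because $(1-b\cos\theta)^2-(\cos\theta-b)^2=(1-b^2)\sin^2\theta\ge0$. It also applies to $1-p_\theta=p_{\theta+\pi}$. Thus Assumption 2.1 holds with $G=F=1$.

Since $p_0'=0$,
$$J_k''(0)=\frac{kb}{2}\Big(\frac{1+b}{2}\Big)^{k-1}\longrightarrow\frac k2\qquad\text{as }b\uparrow1 .$$
So for each $k$, the constant $kF$ in (2) cannot be replaced by $\alpha kF$ with $\alpha<1/2$.

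## Appendix D: Proofs

### D.1 Proof of Lemma 3.1: Smoothness by complementation

Put $h_\theta:=f_\theta\|\nabla^2\log f_\theta\|$. Since $\log f_\theta$ is a sum of $k$ log-policies, Assumption 2.1 gives $\int h_\theta\le kF$ and $\int\|\nabla f_\theta\|\le kG$. In particular the remainder
$$R(\varphi):=\int\varphi\,\big(f_{\theta+v}-f_\theta-\langle\nabla f_\theta,v\rangle\big)$$
is well defined.

**Lower bound.** Where $f_\theta>0$,
$$\nabla^2f_\theta=f_\theta\nabla^2\log f_\theta+\frac{\nabla f_\theta\nabla f_\theta^\top}{f_\theta}\ \succeq\ -h_\theta I.\tag{3}$$
The bound $\nabla^2 f_\theta\succeq-h_\theta I$ also holds where $f_\theta=0$, since a zero is a minimum. Apply Taylor's formula at each $(y_1,\dots,y_k)$ and integrate, using $0\le\varphi\le1$ and Tonelli's theorem:
$$R(\varphi)\ \ge\ -\|v\|^2\int_0^1(1-t)\Big(\int h_{\theta+tv}\Big)dt\ \ge\ -\frac{kF}{2}\|v\|^2.\tag{4}$$

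**Complement.** Densities integrate to one, so $R(1)=-\langle\int\nabla f_\theta,v\rangle$. A linear function of $v$ that satisfies (4) for all $v$ is zero. Applying (4) to $1-\varphi$ therefore gives
$$R(\varphi)=-R(1-\varphi)\le\frac{kF}{2}\|v\|^2.$$
Thus $|R(\varphi)|\le\frac{kF}2\|v\|^2$. This identifies $\int\varphi\nabla f_\theta$ as the gradient of $\Phi$ and proves the stated bound. ∎

### D.2 Proof of Corollary 3.2: Pass@$k$ estimates

Apply the lemma with $k=1$ to $\varphi=r(x,\cdot)$ and to the constant $\varphi=\frac12$, and subtract:
$$\|\nabla p_\theta(x)\|=\Big\|\int\big(r-\tfrac12\big)\nabla\pi_\theta\Big\|\le\tfrac12\,\mathbb E_y\|\nabla\log\pi_\theta(y|x)\|\le\frac G2 .$$
For $\varphi=\max_i r(x,y_i)$ we have $\Phi(\theta)=1-(1-p_\theta(x))^k$, whose gradient is the bounded vector $w_{k,\theta}(x)\nabla p_\theta(x)$. The remainder bound of the lemma is uniform in $x$. Averaging it over $x$ gives both the formula for $\nabla J_k$ and (2). ∎

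### D.3 Proof of Proposition 4.1 and Corollary 4.2: Gradient conflict

Take the inner product of the gradient formula in (1) with $\nabla J_1(\theta)$. This gives $-c(\theta)=\mathbb E[w_{k,\theta}a_\theta]$, and its case $k=1$ reads $\mathbb E[a_\theta]=\|\nabla J_1(\theta)\|^2$. Proposition 4.1 follows from the definition of covariance.

We have $a_\theta\le-m$ on $\mathcal X_-$, and $a_\theta\le G^2/4\le G^2$ everywhere by (1). Multiplying by $w_{k,\theta}\ge0$ and averaging gives $c(\theta)\ge\delta(\theta)$. Under the further hypotheses,
$$W_-\ge kq(1-\varepsilon)^{k-1},\qquad W_+\le k(1-q)(1-\rho)^{k-1},$$
so $\delta(\theta)\ge\Delta$. Taking logarithms shows that $\Delta>0$ is equivalent to $k>k^\star$. ∎

### D.4 Proof of Theorem 4.3 and Corollary 4.4: Pass@1 degradation

Write $g=\nabla J_k(\theta)$ and $c=c(\theta)$. The hypothesis of the theorem forces $c>0$, so $g\ne0$. By (1), $\|g\|\le kG/2$ and $c\le\|g\|\,G/2\le kG^2/4$. Hence
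$$\eta\le\frac{4c}{k^2G^2F}\le\frac1{kF}.$$
Now apply (2) with $v=\eta g$, first to $J_1$ and then to $J_k$:
$$J_1(\theta^+)-J_1(\theta)\le-\eta c+\frac F2\eta^2\|g\|^2\le-\eta c+\frac{k^2G^2F}{8}\eta^2\le-\frac{\eta c}{2},$$
$$J_k(\theta^+)-J_k(\theta)\ge\eta\Big(1-\frac{kF\eta}{2}\Big)\|g\|^2\ge\frac\eta2\|g\|^2>0 .$$
This proves the theorem.

For the corollary, note that $\delta(\theta)\le c$ and $C_2\ge k^2G^2F/4$. So $0<\eta<\delta(\theta)/C_2$ implies the hypothesis of the theorem, and
$$-\eta c+\frac{k^2G^2F}{8}\eta^2\le-\eta\delta(\theta)+C_2\eta^2<0 .\qquad∎$$
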